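\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{assum}[defi]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Singular Drifts and Arbitrary L\'evy Noise]{Sharp Integral Tests for Scalar SDEs with Singular Drifts and Arbitrary L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the scalar equation $\mathrm dX_t=b(X_t)\diff t+\mathrm dL_t$, where $b$ has linear growth and $L$ is a L\'evy process with L\'evy measure $\nu$. For each fixed initial point, we prove strong existence and path-by-path uniqueness if $b$ has locally finite $p$-variation and $\int_{|z|\le1}|z|^{2p/(p+1)}\nu(\mathrm dz)=\infty$, or if $b$ is locally $s$-H\"older and $\int_{|z|\le1}|z|^{2(1-s)}\nu(\mathrm dz)=\infty$. Both statements are cases of one theorem on a two-parameter scale of drifts. Nothing else is assumed about the noise, whose law need not have a density. Outside the Lipschitz class, the tests are optimal over all L\'evy processes: if the power is replaced by any function that is not dominated by a multiple of it near zero, uniqueness in law can fail. The proof replaces gradient estimates by a bound on the level crossings of a monotone supersolution. As an application, we solve a surplus control problem with threshold payments for symmetric noise of infinite variation with a unimodal L\'evy density.
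\end{abstract}

\maketitle

\section{Introduction}

Feedback rules in insurance and inventory management change abruptly when the state crosses a prescribed level. The resulting dynamics take the form
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_r)\diff r+L_t,\qquad t\ge0,
\end{equation}
where $L$ is a real L\'evy process and $b:\R\to\R$ is not Lipschitz. Without noise, such an equation may have many solutions or none. The basic question is how much noise is needed to make it well posed.

Kameh, Bogso, Menoukeu Pamen and Shu \cite{KBMS} develop a stochastic maximum principle for models of this kind. Their drift is piecewise Lipschitz, and their noise is a Brownian motion plus jumps of finite activity. Well-posedness comes from \cite{PS,PSX}, where a change of variables uses the Brownian component to remove the discontinuities. As in the classical results of Zvonkin \cite{Zv} and Davie \cite{Da}, all the regularisation is Brownian. We ask what the jumps can achieve by themselves.

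Much is known for stable and stable-like noise. For symmetric $\alpha$-stable $L$, Tanaka, Tsuchiya and Watanabe \cite{TTW} prove pathwise uniqueness for bounded measurable drifts if $\alpha>1$, and for bounded continuous drifts if $\alpha=1$. They also show that it can fail for $s$-H\"older drifts if $s<1-\alpha$. Priola \cite{Pr12} introduced the sufficient condition $s>1-\alpha/2$, which is valid in every dimension; see \cite{CSZ,CZZ,KS,Pr18} for extensions. Distributional drifts are treated in \cite{ABM,MW}, and flows with drifts of bounded variation in \cite{AP}. The uniqueness proofs in these works rest on smoothing estimates for the semigroup or resolvent of $L$. Such estimates fail for a general L\'evy process, however active its jumps are.

A separate line of work concerns refracted processes, for which $b=-\delta\one_{(H,\infty)}$. Kyprianou and Loeffen \cite{KL} construct them for spectrally negative noise. Further cases are covered in \cite{No}, and for general noise their existence is an assumption in \cite{NPY}.

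The present paper gives a criterion that involves only the sizes of the jumps. For $b$ of linear growth and each fixed $x_0$, we prove that \eqref{sde} has a strong solution, unique path by path, whenever the L\'evy measure satisfies
\begin{equation}\label{test}
\int_{|z|\le1}|z|^q\,\nu(\mathrm dz)=\infty .
\end{equation}
The exponent $q$ depends on the local regularity of $b$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c}
local regularity of $b$ & $q$\\ \hline
bounded variation & $1$\\
finite $p$-variation, $1\le p<\infty$ & $2p/(p+1)$\\
$s$-H\"older, $0<s<1$ & $2(1-s)$\\
$W^{1,p}$, $1<p<\infty$ & $2/(p+1)$
\end{tabular}
\end{center}
All four rows are cases of Theorem \ref{main}. Theorem \ref{sharp} shows that in no row can $|z|^q$ be replaced by a function that is not $O(|z|^q)$ at zero. In particular, on the line Priola's condition $s>1-\alpha/2$ suffices for every L\'evy process with Blumenthal--Getoor index $\alpha$, and for $0<\alpha<2$ no weaker condition on $s$ does. This optimality refers to the class of all L\'evy processes. A particular noise may do better, as stable noise does. For drifts of bounded variation, however, we obtain a criterion that is exact for each individual process (Corollary \ref{dich}).

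The proof compares the largest and the smallest solution, a familiar reduction in dimension one \cite{TTW,LG,XZZ}. It uses a resolvent equation, as in \cite{Zv,Pr12}, and a commutator with translations, as in DiPerna and Lions \cite{DL}. The new point is the way in which the commutator is estimated. We approximate $b$ from above, so that the resolvent $u$ of an increasing function is a supersolution along \emph{every} solution $X$. A Tanaka-type inequality then bounds the overshoots of $u(X)$ above each level. These overshoots, together with the quadratic variation of $u(X)$, control the commutator at every jump size. No uniform bound on $u'$ is needed.

The counterexamples combine Peano's phenomenon with lacunary L\'evy measures of the kind used by Orey \cite{Or}. The two theorems may be compared with the results of Nakao \cite{Na}, Le Gall \cite{LG} and Barlow \cite{Ba} on the variation of the diffusion coefficient in Brownian equations.

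Section \ref{prelim} describes the motivating model, the drift classes and the extremal solutions. Section \ref{results} states and proves the main results. Section \ref{appl} solves the control problem of \cite{KBMS} for a class of symmetric jump noises, without a diffusion approximation. The preliminary lemmas are proved in Appendix \ref{app}.

\section{A motivating model and preliminary results}\label{prelim}

\subsection{Motivating model and formulation of the problem}

\subsubsection{Motivating model}
In \cite{KBMS}, the surplus of an insurer follows
\begin{equation}\label{surplus}
\mathrm dX_t=\big(-\delta X_t-\alpha_t+\beta_t\sgn(X_t)\one_{\{|X_t|>H\}}\big)\diff t+\mathrm dL_t,\qquad X_0=x_0 .
\end{equation}
Here $\alpha_t\in[-a,a]$ is a premium adjustment, $H>0$ is a threshold, and the payment rate $\beta_t$ is constant. The aim is to minimise $\E[X_T^2]$. The natural feedback $\alpha_t=a\sgn(X_t)$ turns \eqref{surplus} into an equation of type \eqref{sde}, with one attracting and two repelling discontinuities. If $L$ has no Brownian part, the results of \cite{PS,PSX} do not show that this feedback defines a process. Throughout, $\sgn(0)=0$.

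\subsubsection{General formulation}
Let $L$ be a L\'evy process with respect to a filtration satisfying the usual conditions. Its generator is
\[
\LL\phi(x)=c\phi'(x)+\frac{\sigma^2}2\phi''(x)+\int\big(\phi(x+z)-\phi(x)-z\phi'(x)\one_{\{|z|\le1\}}\big)\nu(\mathrm dz),
\]
with $\sigma\ge0$. The Blumenthal--Getoor index of $\nu$ is $\inf\{q>0:\int_{|z|\le1}|z|^q\nu(\mathrm dz)<\infty\}$.

\begin{defi}\label{class}
Let $0<s\le1$ and $1\le p<\infty$. For an interval $I$, set
\[
[b]_I=\sup\sum_i|b(y_i)-b(x_i)|^p(y_i-x_i)^{1-sp},
\]
where the supremum runs over finite families $x_1<y_1\le x_2<y_2\le\cdots$ in $I$. The class $\V^s_p$ consists of the Borel functions of linear growth with $[b]_I<\infty$ for every bounded $I$. The class $\V^s_\infty$ consists of the locally $s$-H\"older functions of linear growth. In both cases, put
\begin{equation}\label{q}
q=q(s,p)=2-\frac{2s}{1+1/p}.
\end{equation}
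\end{defi}

This is a variation of Riesz type; compare \cite{FP}. Locally, $s=1/p$ gives finite $p$-variation, and $s=1$ with $1<p<\infty$ gives the continuous representatives of $W^{1,p}$. The class $\V^1_1$ contains the piecewise Lipschitz drifts of \cite{KBMS}. If $sp<1$, a drift in $\V^s_p$ may have uncountably many discontinuities.

Write
\[
S_\eps b(x)=\sup_{|y-x|<\eps}b(y),\qquad b^*=\lim_{\eps\downarrow0}S_\eps b,\qquad b_*=-(-b)^* .
\]
Thus $b$ is discontinuous exactly on the set $D_b=\{b_*<b^*\}$.

\begin{defi}
Fix a path of $L$, and let $Y_t=x_0+\int_0^t\theta_r\diff r+L_t$ on $[0,T]$, with $\theta$ integrable. We call $Y$ a \emph{solution} if $\theta_t=b(Y_t)$ a.e., a \emph{subsolution} if $\theta_t\le b^*(Y_t)$ a.e., and a \emph{supersolution} if $\theta_t\ge b_*(Y_t)$ a.e. A \emph{generalised solution} is both a subsolution and a supersolution. A \emph{strong solution} is a process adapted to the completed filtration of $L$ whose paths are almost surely solutions.
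\end{defi}

\subsection{Approximation and extremal solutions}

The next two lemmas are pathwise facts of the type found in \cite{Fi}. We call Borel functions $(g_k)$ an \emph{approximation} of $b$ if $|g_k(x)|\le C(1+|x|)$ uniformly in $k$, and
\begin{equation}\label{graph}
b_*(y)\le\liminf_kg_k(y_k)\le\limsup_kg_k(y_k)\le b^*(y)\qquad\text{whenever }y_k\to y .
\end{equation}
Mollifications of $b$ qualify, and so does $g_k=b$. Consider
\begin{equation}\label{scheme}
Y^k_t=x_0+\int_0^tg_k\big(Y^k_{\tau_k(r)}\big)\diff r+L_t,
\end{equation}
where either $\tau_k(r)=r$, or $\tau_k(r)=\lfloor kr\rfloor/k$ (the Euler scheme).

\begin{lemm}\label{compact}
Let $b$ have linear growth, and let $(g_k)$ be an approximation of $b$. Fix a path of $L$ and $T>0$. Every subsequence of solutions of \eqref{scheme} has a further subsequence that converges uniformly on $[0,T]$ to a generalised solution.
\end{lemm}

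\begin{lemm}\label{extremal}
Let $b$ be bounded and Borel, and put $\eps_n=4^{-n}$. There are $b_n\in C_b^\infty(\R)$ with
\begin{equation}\label{bn}
b^*\le b_{n+1}\le b_n\le S_{\eps_n}b .
\end{equation}
The solutions $X^n$ of \eqref{sde} with drift $b_n$ decrease to a generalised solution $\overline X$, adapted to $L$. For every path of $L$, each subsolution on an interval $[0,T]$ lies below $\overline X$. Likewise, there is a generalised solution $\underline X$, adapted to $L$, that lies below every supersolution.
\end{lemm}

We shall work mainly with the following bounded form of Definition \ref{class}.

\begin{assum}\label{H}
The function $b$ is bounded and Borel, and there are $K>0$ and a probability measure $\Lambda$ on $\R$ such that
\begin{equation}\label{eqH}
|b(y)-b(x)|\le K(y-x)^{s-1/p}\Lambda([x,y])^{1/p},\qquad 0<y-x\le1 .
\end{equation}
For $p=\infty$, the last factor is read as $1$.
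\end{assum}

\begin{lemm}\label{local}
If $b\in\V^s_p$ and $R>0$, then $b^R(x):=b((-R)\vee x\wedge R)$ satisfies Assumption \ref{H}.
\end{lemm}

\begin{proof}[Proofs]
See Appendix \ref{app}.
\end{proof}

\section{Integral tests for well-posedness}\label{results}

\subsection{Main results}

\begin{thm}\label{main}
Let $0<s\le1$, $1\le p\le\infty$ and $b\in\V^s_p$, and let $q$ be given by \eqref{q}. Suppose that \eqref{test} holds or that $\sigma>0$. Then, for each $x_0\in\R$, equation \eqref{sde} has a strong solution $X$. Moreover, on an event of probability one, which may depend on $x_0$:
\begin{itemize}
\item[(i)] $X$ is the only generalised solution on each interval $[0,T]$;
\item[(ii)] for every approximation of $b$, any solutions of \eqref{scheme} converge to $X$ locally uniformly in time.
\end{itemize}
In particular, pathwise uniqueness and uniqueness in law hold.
\end{thm}

\begin{thm}\label{sharp}
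Let $0<s\le1$ and $1\le p\le\infty$ with $(s,p)\ne(1,\infty)$, and let $q$ be given by \eqref{q}. Let $\varphi:(0,1]\to[0,\infty)$ be Borel with
\[
\limsup_{h\downarrow0}\frac{\varphi(h)}{h^q}=\infty .
\]
Then there are a symmetric pure-jump L\'evy process with $\int_{|z|\le1}\varphi(|z|)\nu(\mathrm dz)=\infty$ and a bounded continuous $b\in\V^s_p$ such that \eqref{sde}, with $x_0=0$, has two strong solutions with different laws.
\end{thm}

\begin{cor}\label{dich}
Let $L$ be any real L\'evy process. Say that $L$ \emph{regularises} a class if \eqref{sde} has a pathwise unique strong solution for every $x_0$ and every drift in the class.
\begin{itemize}
\item[(i)] $L$ regularises $\V^1_1$, the drifts of locally bounded variation and linear growth, if and only if its paths have infinite variation.
\item[(ii)] $L$ regularises $\V^s_\infty$ for some $s<1$ if and only if $\sigma>0$ or the Blumenthal--Getoor index of $\nu$ is positive.
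\end{itemize}
\end{cor}

\begin{proof}[Proofs]
See Section \ref{proofs}.
\end{proof}

\begin{remark}
If $\nu$ has index $\alpha$, Theorem \ref{main} applies whenever
\[
s>\Big(1-\frac\alpha2\Big)\Big(1+\frac1p\Big).
\]
Equality is not enough when $\alpha>0$. Indeed, for $\varphi(h)=h^q\log(e/h)$, the measure in Theorem \ref{sharp} has index at least $q$. By Theorem \ref{main} it fails \eqref{test}, so its index is exactly $q$.
\end{remark}

\begin{remark}
Condition \eqref{test} does not make the law of $L_t$ absolutely continuous. Take $\sigma=0$ and $\nu=\sum_kh_k^{-q}\delta_{h_k}$ with $h_k=2^{-k!}$. Then \eqref{test} holds, while
\[
-\log\big|\E e^{2\pi iL_t/h_k}\big|\le2\pi^2t\,h_k^{-2}\sum_{j>k}h_j^{2-q}\longrightarrow0 .
\]
By the Riemann--Lebesgue lemma, $L_t$ has no density at any time.
\end{remark}

\textbf{Proof strategy.} Theorem \ref{main} is obtained in three steps.
\begin{enumerate}
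\item We bound the level crossings of $u(X)$ for monotone supersolutions $u$. This already shows that $X$ spends no time in $D_b$.
\item If $\overline X\ne\underline X$, every small translate of the resolvent for $b_n$ has a defect of fixed size along $\underline X$.
\item This defect forces jumps of size $h$ to contribute at least a multiple of $h^q$ to the bounds of the first step, which contradicts \eqref{test}.
\end{enumerate}

The following two lemmas carry out the first step. In both, $X_t=x_0+\int_0^t\theta_r\diff r+L_t$, where $\theta$ is any bounded progressive process, and
\[
\mu(F)=\E\int_0^\infty e^{-t}\one_F(X_t)\diff t
\]
is its discounted occupation measure. Note that $\mu$ is a probability measure. For $\phi\in C_b^2(\R)$, It\^o's formula gives
\begin{equation}\label{dynkin}
\phi(x_0)=\E\int_0^\infty e^{-t}\big(\phi(X_t)-\LL\phi(X_t)-\theta_t\phi'(X_t)\big)\diff t .
\end{equation}
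We also fix $f(x)=\frac12+\frac1\pi\arctan x$, so that $0<f<1$ and $0<f'<1$.

\begin{lemm}[Crossing estimate]\label{cross}
Let $u\in C_b^2(\R)$ be nondecreasing with values in $[0,1]$. Suppose that $\LL u(X_t)+\theta_tu'(X_t)\le C_0$ holds $\PP\otimes\mathrm dt$-a.e., where $C_0\ge0$. For a finite measure $\Gamma$ and $h>0$, set
\[
A(h)=\int\mu(\mathrm dx)\int_x^{x+h}\Gamma([x,y])u'(y)\diff y,\qquad
Q(h)=\int\big(u(x+h)-u(x)\big)^2\mu(\mathrm dx).
\]
Then
\begin{align}
\int_{(0,\infty)}A(h)\,\nu(\mathrm dh)&\le(1+C_0)\Gamma(\R),\label{flux}\\
\sigma^2\int(u')^2\diff\mu+\int_{(0,\infty)}Q(h)\,\nu(\mathrm dh)&\le2(1+C_0).\label{energy}
\end{align}
\end{lemm}

\begin{lemm}\label{notime}
Let $b$ satisfy Assumption \ref{H}. If \eqref{test} holds or $\sigma>0$, then $\mu(D_b)=0$.
\end{lemm}

\subsection{Proofs of the main results}\label{proofs}

The reflection $(X,L,b(\cdot))\mapsto(-X,-L,-b(-\cdot))$ preserves all hypotheses and conclusions of Theorem \ref{main} and Lemma \ref{notime}. When \eqref{test} holds, we may therefore assume that
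\begin{equation}\label{plus}
\int_{(0,1]}h^q\,\nu(\mathrm dh)=\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $b$ satisfies Assumption \ref{H}. Take $b_n$, $X^n$, $\overline X$ and $X:=\underline X$ from Lemma \ref{extremal}. The process $X-L$ is adapted and uniformly Lipschitz, so its derivative has a bounded progressive version $\theta$. By Lemma \ref{notime}, $X$ spends no time in $D_b$. Hence $\theta_t=b(X_t)$ a.e., and $X$ is a strong solution.

Let $\mu$ be the occupation measure of $X$, and put
\[
\Delta_n=\E\int_0^\infty e^{-t}\big(f(X^n_t)-f(X_t)\big)\diff t\ge0 .
\]
We show that $\Delta_n\to0$.

\emph{A monotone supersolution.} Fix $n$ and $T>0$. Let $P_t$ be the semigroup of the equation with drift $b_n$, and set
\[
u=\int_0^Te^{-t}P_tf\diff t .
\]
The flow of this equation is increasing and smooth in the initial point. Its derivatives are bounded on $[0,T]$ by deterministic constants, which depend on $n$. Thus $u\in C_b^2(\R)$ is nondecreasing, and $0\le u\le1-e^{-T}$. The backward Kolmogorov equation gives
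\begin{equation}\label{resolvent}
\LL u+b_nu'=u-f+e^{-T}P_Tf .
\end{equation}
Since $b\le b_n$ and $u'\ge0$, we obtain $\LL u+bu'\le1$. Lemma \ref{cross} therefore applies with $C_0=1$, whatever the values of $n$ and $T$.

\emph{Translations.} Let $\xi\ge0$, and apply \eqref{dynkin} to $u(\cdot+\xi)$. The operator $\LL$ commutes with translations, and $u-\LL u\le f+b_nu'$ by \eqref{resolvent}. Hence
\[
u(x_0+\xi)\le\int\Big(f(x+\xi)+\big(b_n(x+\xi)-b(x)\big)u'(x+\xi)\Big)\mu(\mathrm dx).
\]
We also have $f(x+\xi)\le f(x)+\xi$ and
\[
u(x_0+\xi)\ge u(x_0)\ge\E\int_0^\infty e^{-t}f(X^n_t)\diff t-e^{-T}.
\]
It follows that
\begin{equation}\label{comm}
\Delta_n-e^{-T}-\xi\le\int\big(b_n(x+\xi)-b(x)\big)u'(x+\xi)\,\mu(\mathrm dx),\qquad\xi\ge0 .
\end{equation}

\emph{The case $\sigma>0$.} Take $\xi=0$, use \eqref{energy} and the Cauchy--Schwarz inequality, and let $T\to\infty$. This gives $\Delta_n\le2\sigma^{-1}\|b_n-b\|_{L^2(\mu)}$. The right side tends to zero, because $b_n\to b$ boundedly outside $D_b$ and $\mu(D_b)=0$.

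\emph{The case \eqref{plus}.} Fix $h_*\in(0,1/2]$ and write $\Delta'=(\Delta_n-e^{-T}-h_*)^+$. Define
\[
\Gamma(F)=\Lambda(F)+\Lambda(F+\eps_n),\qquad\text{so that }\Gamma(\R)=2 .
\]
Let $4\eps_n\le h\le h_*$, $y\in[x+h/2,x+h]$ and $|y'-y|<\eps_n$. Then $h/4\le y'-x\le5h/4$, and
\[
[x,y']\subset[x,y]\cup[x+\eps_n,y+\eps_n].
\]
Since $|s-1/p|\le1$, the bounds \eqref{bn} and \eqref{eqH} yield
\[
b_n(y)-b(x)\le4Kh^{s-1/p}\,\Gamma([x,y])^{1/p}.
\]
Integrating \eqref{comm} over $\xi\in[h/2,h]$, we get
\begin{equation}\label{scale}
\frac{\Delta'}{8K}\,h^{1-s+1/p}\le\int\mu(\mathrm dx)\int_x^{x+h}\Gamma([x,y])^{1/p}u'(y)\diff y .
\end{equation}

The measure $\one_{\{x\le y\le x+h\}}u'(y)\diff y\,\mu(\mathrm dx)$ has mass at most $Q(h)^{1/2}$, by the Cauchy--Schwarz inequality. Put $\rho=2/(1+1/p)$. H\"older's inequality for this measure bounds the right side of \eqref{scale} by
\[
A(h)^{1/p}Q(h)^{(1-1/p)/2}\le\big(A(h)+Q(h)\big)^{1/\rho}.
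\]
Since $\rho(1-s+1/p)=q$, we have shown that
\[
\Big(\frac{\Delta'}{8K}\Big)^\rho h^q\le A(h)+Q(h),\qquad4\eps_n\le h\le h_* .
\]
By \eqref{flux} and \eqref{energy}, the integral of $A+Q$ against $\nu$ is at most $8$. Letting $T\to\infty$ gives
\begin{equation}\label{rate}
\Delta_n\le h_*+64K\Big(\int_{[4\eps_n,h_*]}h^q\,\nu(\mathrm dh)\Big)^{-1/\rho}.
\end{equation}
Now let $n\to\infty$, using \eqref{plus}, and then let $h_*\downarrow0$. This proves $\Delta_n\to0$.

\emph{Conclusion.} We have $X\le\overline X\le X^n$, the function $f$ is strictly increasing, and $\overline X-X$ is continuous. Thus $\Delta_n\to0$ implies that $\overline X=X$ at all times, almost surely. Every generalised solution lies between these two processes, which proves (i) under Assumption \ref{H}.

For general $b\in\V^s_p$, apply this result to the truncations $b^R$, $R\in\mathbb N$, from Lemma \ref{local}. Call the solutions $X^R$, and discard the union of the exceptional null sets. Fix a path of $L$ and $T>0$. By Gronwall's inequality, all generalised solutions on $[0,T]$, for $b$ and for every $b^R$, are bounded by one constant $R_0$. For $R>R_0$, the drifts $b$ and $b^R$ therefore have the same solutions and the same generalised solutions on $[0,T]$. Hence $X=\lim_RX^R$ is a strong solution and satisfies (i). Part (ii) follows from (i) and Lemma \ref{compact}.
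\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Put $\kappa=1-q/2=s/(1+1/p)\in(0,1)$. We construct a noise that stays in a thin compact set with positive probability, and a drift that vanishes exactly on that set.

\emph{The noise.} Start from $h_0=N_0=1$. Given $h_{k-1}$ and $N_{k-1}$, set $\eta_k=2^{-k}/(10N_{k-1})$. By the hypothesis on $\varphi$, we can choose $h_k\in(0,h_{k-1})$ with
\[
h_k^{q/2}\le\eta_k,\qquad\varphi(h_k)h_k^{-q}\ge4^k\eta_k^{-2}.
\]
Define
\[
n_k=\lceil\eta_kh_k^{-q/2}\rceil,\qquad\lambda_k=4^{-k}n_k^2,\qquad N_k=(4n_k+1)N_{k-1}.
\]
Then $n_k\le2\eta_kh_k^{-q/2}$, and so
\begin{equation}\label{param}
N_kh_k^{1-\kappa}\le2^{-k},\qquad\lambda_kh_k^q\le4^{-k},\qquad\lambda_k\varphi(h_k)\ge1 .
\end{equation}
Thus $\nu=\sum_{k\ge1}\frac{\lambda_k}2(\delta_{h_k}+\delta_{-h_k})$ is a L\'evy measure, and $\int\varphi(|z|)\nu(\mathrm dz)=\infty$.

Let $L^k$ be independent compound Poisson processes with rate $\lambda_k$ and symmetric jumps $\pm h_k$. The series $L=\sum_kL^k$ converges in $L^2$, uniformly on compact time intervals, and has L\'evy measure $\nu$. By Doob's inequality,
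\[
\PP\Big(\sup_{t\le1}|L^k_t|>n_kh_k\Big)\le\frac{\lambda_k}{n_k^2}=4^{-k}.
\]
Since $\sum_kn_kh_k<\infty$, the sets
\[
Z=\Big\{\sum_{k\ge1}j_kh_k:j_k\in\mathbb Z,\ |j_k|\le n_k\Big\},\qquad
\widetilde Z=\Big\{\sum_{k\ge1}j_kh_k:j_k\in\mathbb Z,\ |j_k|\le2n_k\Big\}
\]
are compact. They satisfy $Z\subset Z-Z\subset\widetilde Z$. The event $\Omega_0=\{L_t\in Z\text{ for all }t\le1\}$ has probability at least $2/3$.

\emph{An integrability property.} Write $d=\dist(\cdot,Z)$ and $\tilde d=\dist(\cdot,\widetilde Z)$, so that $\tilde d\le d$. We claim that
\begin{equation}\label{integrable}
\tilde d^{-\kappa}\in L^1_{\mathrm{loc}}(\R).
\end{equation}
Let $\ell_k=2\sum_{j>k}n_jh_j$. The set $\widetilde Z$ is covered by $N_k$ closed intervals of length $2\ell_k$. Hence the Lebesgue measure of $\{\tilde d<r\}$ is at most $2N_k(r+\ell_k)$. By \eqref{param},
\[
N_k\ell_kh_{k+1}^{-\kappa}\le\sum_{j>k}N_jh_j^{1-\kappa}\le2^{-k}.
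\]
Consequently,
\[
\int_{h_{k+1}}^{h_k}|\{\tilde d<r\}|\,r^{-1-\kappa}\diff r
\le2N_k\Big(\frac{h_k^{1-\kappa}}{1-\kappa}+\frac{\ell_kh_{k+1}^{-\kappa}}\kappa\Big)
\le\frac{2^{1-k}}{\kappa(1-\kappa)} .
\]
Summing over $k$ and using the layer-cake formula proves \eqref{integrable}.

\emph{The drift.} Let $b=d^\kappa\wedge1$. This function is bounded and $\kappa$-H\"older. For $p=\infty$ we have $\kappa=s$, so $b\in\V^s_\infty$.

Suppose $p<\infty$. For $x<y$, put $h=y-x$ and $m=h\vee\max_{[x,y]}d$. Then
\[
|b(y)-b(x)|\le2hm^{\kappa-1}\le2h^sm^{\kappa-s}.
\]
The first inequality follows from the H\"older bound if $m\le2h$. If $m>2h$, it follows from $d\ge m/2$ on $[x,y]$. The second holds because $h\le m$. Since $(s-\kappa)p=\kappa$, we obtain
\[
|b(y)-b(x)|^ph^{1-sp}\le2^phm^{-\kappa}\le2^p\int_x^yd(v)^{-\kappa}\diff v .
\]
By \eqref{integrable}, $b\in\V^s_p$.

\emph{Two solutions.} Let $w=\tilde d^\kappa\wedge1$. By \eqref{integrable}, the map $v\mapsto\int_0^vw(y)^{-1}\diff y$ is a locally absolutely continuous increasing bijection of $[0,\infty)$. Let $\zeta$ be its inverse. A change of variables gives $\zeta(t)=\int_0^tw(\zeta(r))\diff r$, and $\zeta(1)>0$.

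On $\Omega_0$, we have $Z-L_t\subset\widetilde Z$ for $t\le1$. Therefore
\[
b(L_t+\zeta(t))\ge w(\zeta(t))=\zeta'(t),\qquad b(L_t)=0 .
\]
Thus, on $[0,1]$, the path $L+\zeta$ is a subsolution and $L$ is a solution. By Lemma \ref{extremal}, $\overline X_1-\underline X_1\ge\zeta(1)$ on $\Omega_0$. Both extremal processes are strong solutions, because $b$ is continuous. Since $\overline X_1\ge\underline X_1$ everywhere, we have $\E f(\overline X_1)>\E f(\underline X_1)$, so their laws differ.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dich}]
The paths of $L$ have infinite variation exactly when $\sigma>0$ or \eqref{test} holds with $q=1$. Both ``if'' statements therefore follow from Theorem \ref{main}.

For the converses we use the Peano-type example of \cite{TTW}. Suppose that $\sigma=0$ and $\int_{|z|\le1}|z|^{1-\gamma}\nu(\mathrm dz)<\infty$. For (i) take $\gamma=0$, and for (ii) take any $\gamma=s\in(0,1)$. Then $L_t=c_0t+J_t$, where $J_t$ is the sum of the jumps up to time $t$. Let $x_0=0$ and
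\[
b(x)=-c_0+\sgn(x)(|x|\wedge1)^\gamma,\qquad b(0)=-c_0 .
\]
This drift belongs to the class in question.

The process $U_t=\sum_{r\le t}|L_r-L_{r-}|^{1-\gamma}$ is a subordinator without drift. Hence $U_t/t\to0$ almost surely as $t\downarrow0$ \cite[Chapter III, Proposition 8]{Be}. Moreover, $|J_t|\le U_t^{1/(1-\gamma)}$. Put $\zeta(t)=\eta t^{1/(1-\gamma)}$, with $\eta>0$ so small that $\zeta'\le(\zeta/2)^\gamma$ for $t>0$. On a random interval $[0,t_0]$ with $t_0>0$, we have $|J_t|\le\zeta(t)/2\le1$. On that interval, $J+\zeta$ is a subsolution and $J-\zeta$ is a supersolution. So $\overline X\ne\underline X$.

If $\gamma>0$, both processes are solutions, since $b$ is continuous. If $\gamma=0$, a generalised solution $Y$ with drift $\theta$ has finite variation, and $Y'=\theta+c_0$ a.e. Also, $Y'=0$ a.e.\ on $\{Y=0\}$. Hence $\theta=b(0)$ a.e.\ on that set, and $Y$ is a solution. In either case, pathwise uniqueness fails.
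\end{proof}

\begin{proof}[Proof of Lemma \ref{cross}]
Let $\Phi\in C^2([0,1])$ be convex, with $-1\le\Phi'\le0$ and $\Phi(1)=0$. Then $0\le\Phi\le1$. Write
\[
R_\Phi(v,v')=\Phi(v')-\Phi(v)-\Phi'(v)(v'-v)\ge0 .
\]
The chain rule for $\LL$ reads
\[
\LL(\Phi\circ u)=\Phi'(u)\LL u+\frac{\sigma^2}2\Phi''(u)(u')^2+\int R_\Phi\big(u,u(\cdot+z)\big)\nu(\mathrm dz).
\]
Apply \eqref{dynkin} to $\Phi\circ u$. Along $X$ we have $-\Phi'(u)(\LL u+\theta u')\le C_0$, so
\begin{equation}\label{convex}
\int\Big(\frac{\sigma^2}2\Phi''(u(x))u'(x)^2+\int R_\Phi\big(u(x),u(x+z)\big)\nu(\mathrm dz)\Big)\mu(\mathrm dx)\le1+C_0 .
\end{equation}
The choice $\Phi(v)=(1-v)^2/2$ gives \eqref{energy}.

Next fix $a\in\R$ and $\eps>0$. Choose $\Phi$ with $\Phi'(v)=-1$ for $v\le u(a)$ and $\Phi'(v)=0$ for $v\ge u(a)+\eps$. If $x\le a$, then $u(x)\le u(a)$. For $h>0$, it follows that
\[
R_\Phi\big(u(x),u(x+h)\big)=\int_{u(x)}^{u(x+h)}(\Phi'(v)+1)\diff v\ge\big(u(x+h)-u(a)-\eps\big)^+ .
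\]
Insert this in \eqref{convex} and let $\eps\downarrow0$. We obtain
\[
\int_{(0,\infty)}\nu(\mathrm dh)\int\one_{\{x\le a\}}\big(u(x+h)-u(a)\big)^+\mu(\mathrm dx)\le1+C_0 .
\]
The integrand equals $\int_x^{x+h}\one_{\{x\le a\le y\}}u'(y)\diff y$. Integrating with respect to $\Gamma(\mathrm da)$ gives \eqref{flux}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{notime}]
If $s>1/p$, then $b$ is continuous. So assume that $sp\le1$.

Let $x\in D_b$ and $0<y-x<1$. One of the numbers $b^*(x)$, $b_*(x)$ differs from $b(y)$ by at least $(b^*(x)-b_*(x))/2$. That number is the limit of $b(x_k)$ for some sequence $x_k\to x$. Since $\limsup_k\Lambda([x_k,y])\le\Lambda([x,y])$, the bound \eqref{eqH} gives
\begin{equation}\label{mass}
\Lambda([x,y])\ge c(x)(y-x)^{1-sp},\qquad c(x)>0 .
\end{equation}

Suppose that \eqref{plus} holds. Lemma \ref{cross} applies to $u=f$ and $\Gamma=\Lambda$, with some finite $C_0$. Hence
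\[
\int_{(0,1]}\nu(\mathrm dh)\int_x^{x+h}\Lambda([x,y])f'(y)\diff y<\infty\qquad\text{for $\mu$-a.e.\ }x .
\]
For $x\in D_b$, the inner integral is at least $c'(x)h^{2-sp}$ with $c'(x)>0$, by \eqref{mass}. Since $2-sp\le q$, the double integral is then infinite. Thus $\mu(D_b)=0$.

Suppose instead that $\sigma>0$. By \eqref{mass}, $\Lambda([x,x+h])/h\to\infty$ as $h\downarrow0$ for every $x\in D_b$. So $D_b$ has Lebesgue measure zero. The continuous part of the quadratic variation of $X$ is $\sigma^2t$. By the occupation times formula \cite[Chapter IV]{Pro}, $\mu$ is therefore absolutely continuous, and again $\mu(D_b)=0$.
\end{proof}

\section{Application}\label{appl}

We return to \eqref{surplus}. In \cite{KBMS}, the feedback $a\sgn(X_t)$ is shown to be optimal after the jumps have been replaced by a Brownian motion, and the optimisation of the payment rate is left open. Here we keep the jumps and treat both rates as controls, under a symmetry assumption. The Brownian prototype of this problem goes back to Bene\v s \cite{Ben}.

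Fix $a,H,T>0$, $\delta\in\R$ and $0\le\beta_0\le\beta_1$. A \emph{policy} is a progressive triple $(X,\alpha,\beta)$ that satisfies \eqref{surplus}, with $|\alpha_t|\le a$ and $\beta_0\le\beta_t\le\beta_1$. Put
\[
\hat b(x)=-\delta x-a\sgn(x)+\beta_0\sgn(x)\one_{\{|x|>H\}} .
\]

\begin{prop}
Suppose that $L$ has paths of infinite variation. Then \eqref{sde} with drift $\hat b$ has a unique strong solution $\hat X$. Suppose in addition that $L$ is symmetric and that $\nu(\mathrm dz)=\pi(|z|)\diff z$, with $\pi$ nonincreasing on $(0,\infty)$. Then
\[
\E\,g(|\hat X_T|)\le\E\,g(|X_T|)
\]
for every policy and every nondecreasing $g\ge0$. In particular, the controls $\hat\alpha_t=a\sgn(\hat X_t)$ and $\hat\beta_t=\beta_0$ minimise $\E[X_T^2]$.
\end{prop}

\begin{proof}
Since $\hat b\in\V^1_1$, the first claim follows from Theorem \ref{main}. Let $\mathcal C$ be the set of bounded continuous even functions that are nondecreasing on $[0,\infty)$. It suffices to prove $\E G(\hat X_T)\le\E G(X_T)$ for $G\in\mathcal C\cap C_b^\infty$.

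Convolution with the uniform law on $[-r,r]$ preserves $\mathcal C$, because $G(x+r)\ge G(x-r)$ for $x\ge0$. The probability laws that preserve $\mathcal C$ are closed under mixtures, convolutions and weak limits. They therefore include the centred Gaussian laws and the compound Poisson laws with L\'evy density $t(\pi(|z|)\wedge k)$. Hence they include the law of $L_t$.

Choose odd, smooth, nondecreasing functions $\chi_k$ and $e_m$ as follows: $\chi_k=1$ on $[1/k,\infty)$, $e_m=0$ on $[0,H]$, and $e_m=\beta_0$ on $[H+1/m,\infty)$. Set
\[
b_{m,k}(x)=-\delta x-a\chi_k(x)+e_m(x),\qquad v_{m,k}(t,x)=\E\,G(Y^x_{T-t}),
\]
where $Y^x$ solves \eqref{sde} with drift $b_{m,k}$ and initial point $x$. The function $v_{m,k}$ is a bounded classical solution of the backward Kolmogorov equation. Since $b_{m,k}'\le|\delta|+\|e_m'\|_\infty$, we have $|\partial_xv_{m,k}|\le C_m$ uniformly in $k$.

For small $\tau>0$, the map $x\mapsto x+\tau b_{m,k}(x)$ is odd and increasing. Each step of the Euler scheme for $Y^x$ therefore preserves $\mathcal C$. Passing to the limit gives $v_{m,k}(t,\cdot)\in\mathcal C$, so that $x\,\partial_xv_{m,k}(t,x)\ge0$.

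Now take any policy, and let $\theta$ be the drift of $X$. For $1/k<H$, the bounded process $\theta_t-b_{m,k}(X_t)$ is zero or has the sign of $X_t$ when $|X_t|\ge1/k$. Otherwise, its modulus is at most $2a$. It\^o's formula yields
\begin{align*}
\E G(X_T)-v_{m,k}(0,x_0)&=\E\int_0^T\big(\theta_t-b_{m,k}(X_t)\big)\partial_xv_{m,k}(t,X_t)\diff t\\
&\ge-2aC_m\,\E\int_0^T\one_{\{|X_t|<1/k\}}\diff t .
\end{align*}
Apply Lemma \ref{notime} with $b=\sgn$, after setting $\theta$ to zero from the first exit of $X$ from $[-R,R]$. Letting $R\to\infty$ shows that $X$ spends no time at zero. We can thus choose $k(m)\ge m$ such that
\[
\E G(X_T)\ge v_{m,k(m)}(0,x_0)-1/m .
\]
The functions $b_{m,k(m)}$ form an approximation of $\hat b$. By Theorem \ref{main}(ii), the right side converges to $\E G(\hat X_T)$.
\end{proof}

\section{Concluding remarks}

For scalar autonomous equations with additive L\'evy noise, we have found the optimal integral test for well-posedness in each non-Lipschitz class $\V^s_p$. The threshold drifts that motivated the question lie in $\V^1_1$, for which infinite variation of the noise is both necessary and sufficient.

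The argument uses the order of the real line, the translation invariance of the noise and the time independence of the drift. It does not cover higher dimensions, state-dependent jumps or uniqueness under arbitrary open-loop controls. Determining the critical H\"older exponent of an arbitrary given L\'evy process also remains open here. A comparison of Theorem \ref{sharp} with \cite{TTW} shows that this exponent is not a function of the Blumenthal--Getoor index alone.

\appendix
\section{Proofs of the preliminary results}\label{app}

\begin{proof}[Proof of Lemma \ref{compact}]
By Gronwall's inequality, the paths $Y^k$ are uniformly bounded on $[0,T]$. The functions $Y^k-L$ are then uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, along a subsequence $Y^k$ converges uniformly to a path $Y_t=x_0+\int_0^t\theta_r\diff r+L_t$.

At every continuity point $r$ of $L$, we have $Y^k_{\tau_k(r)}\to Y_r$. Fatou's lemma and \eqref{graph} give
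\[
\int_{t_1}^{t_2}b_*(Y_r)\diff r\le\int_{t_1}^{t_2}\theta_r\diff r\le\int_{t_1}^{t_2}b^*(Y_r)\diff r,\qquad0\le t_1<t_2\le T .
\]
Hence $Y$ is a generalised solution.
\end{proof}

\begin{proof}[Proof of Lemma \ref{extremal}]
Let $b_n$ be the convolution of the lower semicontinuous function $S_{\eps_n/2}b$ with a smooth probability density supported in $[-\eps_n/4,\eps_n/4]$. Then $S_{\eps_{n+1}}b\le b_n\le S_{\eps_n}b$. This gives \eqref{bn}, and shows that $(b_n)$ is an approximation of $b$.

Suppose that $Y_t=x_0+\int_0^t\theta_r\diff r+L_t$, with $\theta_t\le b_n(Y_t)$ a.e.\ on $[0,T]$. Then $(Y-X^n)'\le\|b_n'\|_\infty|Y-X^n|$ a.e. Gronwall's inequality, applied to $(Y-X^n)^+$, gives $Y\le X^n$. This comparison applies to $X^{n+1}$ and to every subsolution. So $X^n$ decreases to a limit $\overline X$, which is adapted to $L$ and dominates every subsolution. By Lemma \ref{compact}, $\overline X$ is a generalised solution. Reflection gives $\underline X$.
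\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
The case $p=\infty$ is immediate. Let $p<\infty$. Put $V(x)=[b]_{[-R,x]}$ for $|x|\le R$, with $V(-R)=0$, and extend $V$ by constants. The function $V$ is bounded and nondecreasing, and
\[
|b(y)-b(x)|^p(y-x)^{1-sp}\le V(y)-V(x),\qquad-R\le x<y\le R .
\]
Let $\Lambda_0$ be its Stieltjes measure, so that $\Lambda_0([x,y])=V(y+)-V(x-)$. Set
\[
\Lambda_1=\Lambda_0+(1+2\|b^R\|_\infty)^p(\delta_{-R}+\delta_R).
\]
We claim that
\[
|b^R(y)-b^R(x)|^p\le(y-x)^{sp-1}\Lambda_1([x,y]),\qquad0<y-x\le1 .
\]
If $sp\ge1$, project $x$ and $y$ onto $[-R,R]$, which does not increase their distance. If $sp<1$, the only case not already covered is that $[x,y]$ contains $R$ or $-R$. There the atom suffices, since $(y-x)^{sp-1}\ge1$. Normalising $\Lambda_1$ gives \eqref{eqH}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AP} O. V. Aryasova and A. Yu. Pilipenko, On differentiability with respect to the initial data of a solution of an SDE with L\'evy noise and discontinuous coefficients, arXiv:1211.4975.

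\bibitem{ABM} S. Athreya, O. Butkovsky and L. Mytnik, Strong existence and uniqueness for stable stochastic differential equations with distributional drift, \emph{Ann. Probab.} 48 (2020).

\bibitem{Ba} M. T. Barlow, One-dimensional stochastic differential equations with no strong solution, \emph{J. London Math. Soc.} 26 (1982).

\bibitem{Ben} V. E. Bene\v s, Composition and invariance methods for solving some stochastic control problems, \emph{Adv. Appl. Probab.} 7 (1975).

\bibitem{Be} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.

\bibitem{CSZ} Z.-Q. Chen, R. Song and X. Zhang, Stochastic flows for L\'evy processes with H\"older drifts, \emph{Rev. Mat. Iberoam.} 34 (2018).

\bibitem{CZZ} Z.-Q. Chen, X. Zhang and G. Zhao, Supercritical SDEs driven by multiplicative stable-like L\'evy processes, \emph{Trans. Amer. Math. Soc.} 374 (2021).

\bibitem{Da} A. M. Davie, Uniqueness of solutions of stochastic differential equations, \emph{Int. Math. Res. Not.} (2007).

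\bibitem{DL} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989).

\bibitem{Fi} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{FP} P. K. Friz and D. J. Pr\"omel, Rough path metrics on a Besov--Nikolskii-type scale, \emph{Trans. Amer. Math. Soc.} 370 (2018).

\bibitem{KBMS} E. F. Kameh, A.-M. Bogso, O. Menoukeu Pamen and F. C. Shu, Stochastic optimal control for jump diffusion models with singular drifts, arXiv:2605.06176.

\bibitem{KS} F. K\"uhn and R. L. Schilling, Strong convergence of the Euler--Maruyama approximation for a class of L\'evy-driven SDEs, \emph{Stochastic Process. Appl.} 129 (2019).

\bibitem{KL} A. E. Kyprianou and R. L. Loeffen, Refracted L\'evy processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46 (2010).

\bibitem{LG} J.-F. Le Gall, Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles, \emph{S\'eminaire de Probabilit\'es XVII}, Springer, 1983.

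\bibitem{MW} L. Mytnik and J. Weinberger, Strong existence and uniqueness for singular SDEs driven by stable processes, arXiv:2404.13729.

\bibitem{Na} S. Nakao, On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations, \emph{Osaka J. Math.} 9 (1972).

\bibitem{No} K. Noba, On the optimality of the refraction--reflection strategy for L\'evy processes, arXiv:2110.09560.

\bibitem{NPY} K. Noba, J. L. P\'erez and K. Yamazaki, Refraction strategies in stochastic control: optimality for a general L\'evy process model, arXiv:2308.08183.

\bibitem{Or} S. Orey, On continuity properties of infinitely divisible distribution functions, \emph{Ann. Math. Statist.} 39 (1968).

\bibitem{Pr12} E. Priola, Pathwise uniqueness for singular SDEs driven by stable processes, \emph{Osaka J. Math.} 49 (2012).

\bibitem{Pr18} E. Priola, Davie's type uniqueness for a class of SDEs with jumps, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 54 (2018).

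\bibitem{Pro} P. E. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.

\bibitem{PS} P. Przyby{\l}owicz and M. Sz\"olgyenyi, Existence, uniqueness, and approximation of solutions of jump-diffusion SDEs with discontinuous drift, \emph{Appl. Math. Comput.} 403 (2021).

\bibitem{PSX} P. Przyby{\l}owicz, M. Sz\"olgyenyi and F. Xu, Existence and uniqueness of solutions of SDEs with discontinuous drift and finite activity jumps, \emph{Statist. Probab. Lett.} 174 (2021).

\bibitem{TTW} H. Tanaka, M. Tsuchiya and S. Watanabe, Perturbation of drift-type for L\'evy processes, \emph{J. Math. Kyoto Univ.} 14 (1974).

\bibitem{XZZ} J. Xiong, J. Zheng and X. Zhou, Unique strong solutions of L\'evy processes driven stochastic differential equations with discontinuous coefficients, arXiv:1612.05875.

\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974).

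\end{thebibliography}

\end{document}
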